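# Learning Deterministic Action Models Under Arbitrary Partial Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which deterministic action models can be learned efficiently when nothing is assumed about observations. The learner sees which actions succeed, together with any sensor readings an adversary reveals, and must predict these outcomes. It knows neither preconditions nor effects, and fluents may stay hidden forever. For STRIPS domains with $N$ actions and at most $m$ literals per precondition, we give a deterministic algorithm that makes at most $2(N+1)^m$ mistakes per action over an infinite run. Its memory and time per step do not grow with the length of the run or the number of fluents.

We then locate the boundary of tractability. Consider any language of conditional effect rules and 1:1 effects on finite-valued fluents. It can be learned at cost $N^{O(m)}$ if and only if its rules satisfy a decidable *forgetting* condition and its 1:1 effects generate a group of prime-power order. For conjunctive preconditions of unbounded length we classify all finite effect languages. The algorithms are unconditional. The lower bounds hold for every polynomial-time learner, under the Applebaum–Lovett conjecture on local pseudorandom generators.

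## 1. Introduction

An agent in an unfamiliar world rarely knows why an action has failed. The cause may be a feature that it has never seen, changed long ago by an action whose effects it does not know. Such an agent must learn preconditions and effects together, and each is needed to interpret the evidence about the other.

Amir and Chang (2008) showed that determinism and simple action structure make parts of this problem tractable. They maintain a logical formula that describes all action models consistent with the past. For STRIPS actions that may fail, the formula has size $O(|\mathcal P|\,N^{mk})$, where $\mathcal P$ is the set of fluents. This requires that the preconditions are known and that every fluent is observed at least once in every $k$ steps. A prediction from the formula still takes a call to a SAT solver.

Their work raises two questions. Are these assumptions needed for efficient learning? And what is it about their two tractable classes, STRIPS actions and 1:1 actions, that makes learning possible?

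We answer both in the mistake-bound model (Littlestone, 1988). The learner must predict what the world will do, but need not represent all consistent models. Some such change is necessary, because consistency is NP-hard to decide even with two literals per precondition (Proposition 3.2).

Our first result is that STRIPS needs neither assumption. For every fixed $m$ it can be learned in polynomial time, with unknown preconditions, with failures, and with no observations of the state at all.

Our main result is a pair of classification theorems. When each precondition or sensor involves at most $m$ fluents, the best exponent of an efficient learner is either linear in $m$ or at least exponential in $m$, and two algebraic conditions decide which. When preconditions are conjunctions of any length, only certain groups of 1:1 effects are learnable. The boundary separates languages that look alike. The effect "copy $f$ to $g$" is learnable, and "if $f$ then add $g$" is not. A counter modulo 8 is on the easy side, and a counter modulo 6 is on the hard side.

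Section 2 defines the problem and states the classifications. Sections 3–5 give the algorithms, Section 6 the lower bounds, and Section 7 two extensions. Section 8 discusses earlier work. Proofs appear in Appendix A.

## 2. Learning with Arbitrary Observations

Maps act on the right, so $\mu\nu$ means "first $\mu$, then $\nu$". The identity map is $1$. A word of maps also denotes its product. We write $\mu^\omega$ for the unique idempotent positive power of a map $\mu$ on a finite set, and $[\,\cdot\,]$ for the indicator of a statement. The number 1 counts as a prime power.

**Definition 2.1** *An* effect language *$L$ is a finite set $Q$ of values and a set of maps $Q\to Q$, called* primitives. *Its* effects *form the monoid $M$ generated by the primitives.*

A fluent with values in $Q$ may stand for several Boolean variables that interact through conditional effects.

**Definition 2.2** *A* domain *over $L$ consists of*

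- *finite sets $\mathcal P\neq\emptyset$ of fluents, $\mathcal A\neq\emptyset$ of actions, and $\mathcal O$ of sensors;*
- *an initial state $s_0\in Q^{\mathcal P}$;*
- *a map $h_f:\mathcal A\to M$ for every fluent $f$;*
- *a* test *$\theta_\tau:Q^{\mathcal P}\to\{0,1\}$ for every $\tau\in\mathcal A\cup\mathcal O$.*

*It has* width $m$ *if every test depends on at most $m$ fluents. It is* conjunctive *if every test has the form $\bigwedge_{f\in\mathcal P}[s(f)\in Q_{\tau,f}]$ with $Q_{\tau,f}\subseteq Q$.*

We put $N=|\mathcal A|$ and $K=|\mathcal A|+|\mathcal O|$. The *size* of the domain is $K+|\mathcal P|$.

A *run* starts in $s_0$. In each round, with current state $s$, an adversary does one of three things.

1. It attempts an action $a$, with outcome $\theta_a(s)$. If the outcome is 1, each value $s(f)$ becomes $s(f)h_f(a)$. Otherwise nothing changes.
2. It reads a sensor $o$, with outcome $\theta_o(s)$.
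3. It restarts the system in $s_0$.

The learner sees the adversary's choice, predicts the outcome if there is one, and then sees the outcome. It is given only $L$, $\mathcal A$, $\mathcal O$, the size, and the width if that is bounded. The *history* is the sequence $a_1\cdots a_t$ of successful actions since the last restart.

**Definition 2.3** *A possibly randomized learner is* efficient *if its time per round is polynomial in the size of the domain and the number of rounds so far. The* exponent *of a class of domains is the infimum of all $c$ such that some efficient learner makes $O(\mathrm{size}^c)$ expected mistakes on every run of every domain in the class. It is infinite if there is no such $c$.*

Without a time limit, majority vote over consistent hypotheses gives exponent at most 2 at every fixed width. The distinctions below are therefore computational.

**Definition 2.4** *A language is* split *if every primitive is a permutation or an idempotent. In that case let $G$ be the group generated by the permutation primitives, and let*
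$$E=\{1\}\cup\{gbg^{-1} : g\in G,\ b\text{ an idempotent primitive}\}.$$
*The language is* forgetful *if*
$$v^\omega z\,v^\omega=v^\omega \tag{1}$$
*for every word $v$ over $E$ and every word $z$ that uses only letters of $v$.*

A rule "if a condition holds, assign these constants" is idempotent, whatever the condition. So every vocabulary of such rules and 1:1 maps is split, and an action may apply any sequence of them. Equation (1) says that repeating a routine $v$ erases the traces of any detour made from the same steps. It can be decided by computing which pairs (product, set of letters) arise from words over $E$.

Our lower bounds use the generator of Goldreich (2000). For an integer $\sigma\ge2$, put $k=41\sigma+1$ and
$$X_\sigma(z)=z_1\oplus\cdots\oplus z_{5\sigma}\oplus\mathrm{MAJ}(z_{5\sigma+1},\dots,z_k).$$

**Assumption 2.5** *Fix any $\sigma\geq 2$. Draw $x\in\{0,1\}^n$ uniformly, and draw $n^\sigma$ independent uniform $k$-tuples $I$ of distinct indices. No probabilistic polynomial-time algorithm distinguishes the tuples labeled by $X_\sigma(x_I)$ from the tuples labeled by independent fair bits, with advantage above $1/3$ for all large $n$.*

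This is a weak form of a conjecture of Applebaum and Lovett (2016), with parameters as stated by Daniely and Vardi (2021). It concerns random tuples, so it is unaffected by the attacks of Hair and Sahai (2026) on specially constructed ones. In the following theorems, the constants hidden in exponents depend only on $L$.

**Theorem 2.6 (Bounded Width)** *Let $L$ be split, with $M\ne\{1\}$, and let $\varepsilon_L(m)$ be the exponent of its domains of width $m$.*

1. *If $L$ is forgetful and $|G|$ is a prime power, a deterministic learner has mistakes, memory, and time per round at most $K(N+1)^{O(m)}$.*

*Under Assumption 2.5, the following also hold.*

2. *In the case above, $\varepsilon_L(m)=\Theta(m)$.*
3. *In every other case, $\varepsilon_L(m)=\Omega(2^{m/4})$.*
4. *If $L$ is not forgetful, or $G$ is not nilpotent, then already $\varepsilon_L(1)=\infty$.*

**Theorem 2.7 (Unbounded Conjunctions)** *Let $L$ be any effect language. Its conjunctive domains have finite exponent if all primitives are permutations and, on each orbit in $Q$, they induce a group of prime-power order. Otherwise, under Assumption 2.5, the exponent is infinite.*

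**Example 2.8** *Take all constant maps on $Q$, together with any permutations. This language is forgetful, since $v^\omega$ is constant as soon as $v$ contains a constant. With no permutations it is STRIPS, or its finite-domain version. With the map $q\mapsto q+1$ on $\mathbb Z_j$ it is a resettable counter, which falls under part 1 of Theorem 2.6 exactly when $j$ is a prime power.* □

**Example 2.9** *Let a value be a pair of bits $(f,g)$, with primitives $f:=0$, $f:=1$, and $g:=f$. If $v$ contains the copy and a write to $f$, then $v^\omega$ is constant. If it does not contain both, (1) is immediate. So the language is forgetful.*

*Now replace the copy by the rule $b$: "if $f$ then $g:=1$". For $v=(f{:=}1)(f{:=}0)\,b$ and $z=(f{:=}1)\,b$, the map $v^\omega$ preserves $g$, while $v^\omega zv^\omega$ sets it. One conditional effect has made the exponent infinite.* □

## 3. Learning STRIPS Actions by Recency

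In this section the primitives are the constant maps on a set $Q$ of any size. Action $a$ *writes* $f$ if $h_f(a)$ is constant. A dummy action $\bot$ writes the initial value of every fluent.

The outcome of a test is determined by the most recent writers of its $m$ fluents. The algorithm in Figure 1 blames the most recent actions that have not yet been ruled out. It never identifies a fluent.

> **Algorithm** RECENCY-LEARN
>
> **Memory:** A list $\rho$, set to $(\bot)$ at the start and at each restart. For each test $\tau$, a set $Z_\tau$, initially empty.
>
> In a round with test $\tau$:
>
> 1. Order the *entries* $(a_1,\dots,a_m;y)$, with each $a_j$ in $\rho$ and $y\in\{0,1\}$, lexicographically by positions in $\rho$ and then by $y$.
> 2. Take the first entry outside $Z_\tau$ and predict its label $y$.
> 3. If the prediction is wrong, add that entry to $Z_\tau$.
> 4. If $\tau$ is an action that succeeded, move or insert it at the front of $\rho$.

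Figure 1: Learning unconditional effects and unknown preconditions.

**Theorem 3.1** *On every run of a domain of width $m$ with constant primitives, RECENCY-LEARN makes at most $2(N+1)^m$ mistakes per test. It stores $\rho$ and one entry per mistake. A round takes one update of $\rho$ and at most $|Z_\tau|+1$ dictionary lookups.*

PROOF See Appendix A.1. □

For $m=2$ the number of mistakes per action is quadratic. Exact reasoning about the same runs is intractable.

**Proposition 3.2** *It is NP-hard to decide whether a given run without sensors is consistent with some STRIPS domain whose preconditions are conjunctions of at most two literals.*

PROOF See Appendix A.2. □

## 4. Learning Forgetful Languages

This section proves part 1 of Theorem 2.6. Let $L$ be split and forgetful, and let $d=|G|$ be a power of a prime $p$.

The order of last occurrences no longer determines the state. We replace the list of actions by a list of polynomials in the unknown model, and the set of discarded entries by a subspace.

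### 4.1 Polynomial Lists

Let $H=M^{\mathcal A}$ be the set of possible models $h$ of one fluent. Let $V_j$ be the $\mathbb F_p$-span of the functions $H\to\mathbb F_p$ that depend on at most $j$ coordinates. The products of at most $j$ indicators $[h(a)=\mu]$, with distinct actions $a$ and with $\mu\neq1$, form a basis, in which we compute. Thus $\dim V_j\le(|M|N+1)^j$ and $V_iV_j\subseteq V_{i+j}$.

A *list of degree $j$* for a function $\varphi$ on $H$ is a finite sequence of pairs $(\ell_i,y_i)$ with $\ell_i\in V_j$ and the following property. For every $h$, some $\ell_i(h)$ is nonzero, and the first such $i$ has $y_i=\varphi(h)$.

**Lemma 4.1**

1. *(Pruning) A list of degree $j$ has a sublist of length at most $\dim V_j$ for the same function, which Gaussian elimination finds.*
2. *(Nesting) From a list of degree $j$ for $\varphi$, and a list of degree $j'$ for a function $\psi_y$ for each label $y$, one obtains a list of degree $j+j'$ for $h\mapsto(\varphi(h),\psi_{\varphi(h)}(h))$. Lengths at most multiply.*

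PROOF See Appendix A.3. □

### 4.2 Separating the 1:1 Effects

The identity $gb=(gbg^{-1})g$ moves permutations to the right. So we can fix, for each $\mu\in M$, a factorization
$$\mu=\mu^{(1)}\cdots\mu^{(\lambda)}\,\bar\mu,\qquad \mu^{(i)}\in E,\quad\bar\mu\in G.$$
Padding with identities makes $\lambda$ the same for all $\mu$. For a history $a_1\cdots a_t$, define functions of $h$ by
$$\gamma_j=\overline{h(a_1)}\cdots\overline{h(a_j)}\in G,\qquad c_{j,i}=\gamma_{j-1}\,h(a_j)^{(i)}\,\gamma_{j-1}^{-1}\in E,$$
with $\gamma_0=1$. Cancelling adjacent factors gives
$$h(a_1)\cdots h(a_t)=(c_{1,1}\cdots c_{1,\lambda})\cdots(c_{t,1}\cdots c_{t,\lambda})\,\gamma_t. \tag{2}$$

**Lemma 4.2** *For all $j$, $i$, $g\in G$, and $b\in E$, we have $[\gamma_j=g]\in V_{d-1}$ and $[c_{j,i}=b]\in V_d$. These indicators can be computed from $a_j$ and the indicators of $\gamma_{j-1}$ in time $(N+1)^{O(1)}$.*

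PROOF See Appendix A.3. □

### 4.3 Keeping the History Compact

It remains to evaluate the long word over $E$ in (2). A *probe* of a word names an interval of positions and a letter, and asks for the first or the last occurrence of that letter in the interval. The answer is a position or "none".

**Lemma 4.3** *There are a constant $r=r(L)$ and a deterministic procedure that makes at most $r$ adaptive probes of any word $w$ over $E$, with the following property. Deleting any set of positions that no probe returned leaves the product of $w$ unchanged.*

PROOF See Appendix A.4. □

In particular, the answers determine the product of $w$. The learner cannot carry out the probes, because the word depends on $h$. It can carry them out symbolically, for all $h$ at once. Pruning then shows that only polynomially many positions are ever needed.

**Lemma 4.4** *Let $\delta=(r+1)d$. A list of degree $\delta$ and length at most $\dim V_\delta$ for the function $h\mapsto h(a_1)\cdots h(a_t)$ can be maintained with memory and time per action $(N+1)^{O(1)}$, independently of $t$.*

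PROOF See Appendix A.5. □

### 4.4 The Learner

Let $W=V_\delta^{\otimes m}\otimes\mathbb F_p^{M^m\times\{0,1\}}$. Write $\mathbf e_{\boldsymbol\mu,y}$ for the unit vectors of the last factor.

> **Algorithm** LIST-LEARN
>
> **Memory:** The list $(\ell_i,\mu_i)_i$ of Lemma 4.4 for the current history. For each test $\tau$, a subspace $Z_\tau\subseteq W$, initially zero.
>
> In a round with test $\tau$:
>
> 1. Order the entries $(i_1,\dots,i_m;y)$ lexicographically. Give each the vector $\ell_{i_1}\otimes\cdots\otimes\ell_{i_m}\otimes\mathbf e_{(\mu_{i_1},\dots,\mu_{i_m}),\,y}$.
> 2. Take the first entry whose vector is outside $Z_\tau$ and predict its label $y$.
> 3. If the prediction is wrong, extend $Z_\tau$ by that vector.
> 4. If $\tau$ is an action that succeeded, update the list.

Figure 2: Learning a forgetful language with a group of prime-power order.

**Theorem 4.5** *On every run of a domain of width $m$, LIST-LEARN makes at most $2|M|^m(|M|N+1)^{\delta m}$ mistakes per test. Its time per round and its memory per test are $(N+1)^{O(m)}$.*

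PROOF See Appendix A.6. □

## 5. Preconditions of Any Length

When all effects lie in a $p$-group, the violation of a condition on one fluent is a linear function of the indicators $[\gamma_t=g]$. A conjunction of any number of conditions then defines a subspace.

**Theorem 5.1** *Suppose that all primitives are permutations and induce a group of prime-power order on each orbit. Then a deterministic learner for conjunctive domains has mistakes and memory per test, and time per round, at most $(N+1)^{O(1)}$. It never predicts 1 wrongly.*

PROOF See Appendix A.7. □

This idea also strengthens Theorem 3.1. Call a STRIPS fluent *alternating* if every successful action that writes it changes its value. Such a fluent behaves like a toggle and need not count toward the width.

**Corollary 5.2** *Consider STRIPS domains whose tests are conjunctions of any number of literals, of which at most $m$ concern non-alternating fluents. For fixed $m$, an efficient learner makes at most $N+1+2(N+1)^m$ mistakes per test. It need not know which fluents are alternating.*

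PROOF See Appendix A.7. □

## 6. Limits of Tractability

Outside the classes above, an action model can hide the seed of a pseudorandom generator, and a short action sequence can evaluate an output bit.

**Definition 6.1** *A class of domains* encodes $X_\sigma$ with degree $D$ *if, for all $n\geq k$ and $x\in\{0,1\}^n$, it contains a domain of size $O(n^D)$ with these properties.*

1. *The sets of actions and fluents do not depend on $x$, and there are no sensors.*
2. *All actions always succeed, except for one action, **check**.*
3. *From a $k$-tuple $I$ one can compute in polynomial time, without $x$, a sequence $w_I$ of the other actions. After $w_I$ is executed from $s_0$, the outcome of **check** is $X_\sigma(x_I)$.*

**Lemma 6.2** *Under Assumption 2.5, such a class has exponent at least $\sigma/D$.*

PROOF See Appendix A.8. □

**Theorem 6.3** *For each language $L$ there is a constant $C$ such that, for every $\sigma\ge2$ and $k=41\sigma+1$, the following classes encode $X_\sigma$.*

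| Case | Condition on $L$ | Domains | Degree |
|---|---|---|---|
| (a) | $M\ne\{1\}$ | width $k$ | $1$ |
| (b) | split, and either not forgetful or with $G$ not nilpotent | width $1$ | $1$ |
| (c) | some primitive is not a permutation | conjunctive, width $2^k$ | $1$ |
| (d) | split, with $G$ not of prime-power order | width $\lfloor4+2\log_2k\rfloor$ | $C\sqrt k$ |
| (e) | $M$ is a nilpotent group, and the group induced on some orbit is not of prime-power order | conjunctive | $C\sqrt k$ |

PROOF See Appendix A.9. □

PROOF OF THEOREM 2.6 Part 1 is Theorem 4.5. We apply Lemma 6.2 for the rest. Case (a) gives $\varepsilon_L(m)\ge\lfloor(m-1)/41\rfloor$ for $m\ge83$, which proves part 2. Case (b) holds for all $\sigma$, which proves part 4.

For part 3 it remains to treat groups not of prime-power order. For large $m$, take the largest $\sigma$ with $41\sigma+1\le2^{(m-4)/2}$. Case (d) gives $\varepsilon_L(m)\ge\sigma/(C\sqrt k)=\Omega(2^{m/4})$. □

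PROOF OF THEOREM 2.7 The positive part is Theorem 5.1. If its hypothesis fails, then some primitive is not a permutation, or $M$ is a non-nilpotent group, or the condition of (e) holds. Apply (c), (b), or (e), respectively, noting that domains of width 1 are conjunctive. In each case $\sigma/D\to\infty$. □

Cases (b) and (c) work for any predicate. Their consequences therefore need only the weaker assumption that, for every $\sigma$, some predicate of constant arity is pseudorandom. Case (c) also shows that the exponent for STRIPS with ordinary preconditions of $m$ literals is $\Omega(\log m)$ under Assumption 2.5.

## 7. Building on These Results

**Using the Model** Between mistakes, each of our learners is a fixed simulator, which predicts an action sequence by assuming its own predictions. Suppose an agent receives achievable goals, each named by a sensor. It looks for a plan from $s_0$ in the simulator and executes it. If the simulator has no plan, it asks for a demonstration.

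Every failed plan and every demonstration contains a wrong prediction. So the mistake bound limits their total number over all goals. This is the apprenticeship scheme of Walsh, Subramanian, Littman, and Diuk (2010), now with hidden state. It does not bound the cost of finding plans.

**Noisy Sensors** One wrong reading can remove the true model from an exact belief state. RECENCY-LEARN can instead wait for statistical evidence before it discards an entry.

**Proposition 7.1** *In the setting of Theorem 3.1, let each sensor reading be flipped independently with known probability $\eta<1/2$, while outcomes of actions remain exact. Given $T$ and $\beta\in(0,1)$, put $B=2K(N+1)^m$ and $\Lambda=\ln(2BT/\beta)$. With probability at least $1-\beta$, a variant of RECENCY-LEARN mispredicts the true outcome in at most $B+\sqrt{2BT\Lambda}/(1-2\eta)$ of the first $T$ rounds.*

PROOF See Appendix A.10. □

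## 8. Comparison with Related Work

Amir and Chang (2008) compute more than we do, namely the set of consistent models, under the assumptions recalled in Section 1. Shahaf and Amir (2006) treat more general actions with circuits that grow with the run and are queried by SAT solvers. Mehta, Tadepalli, and Fern (2011) give mistake bounds for observed states. Le, Juba, and Stern (2024) learn safe models from partially observed successful trajectories over known fluents.

Two recent lines of work dispense with state observations. Gösgens, Jansen, and Geffner (2025) learn lifted STRIPS models by testing candidate sets of action patterns. They assume that effects always change the state, which is the case $m=0$ of Corollary 5.2. Their later work (2026) also treats partly observed actions. Their models transfer to new objects, whereas ours are propositional.

Núñez-Molina, Gómez, and Geffner (2025) study the task closest to Section 3: predicting applicability in propositional STRIPS from actions alone. They use the most-recent-writer description to show that transformers can represent the answer, and they evaluate training experimentally. To our knowledge, Theorem 3.1 is the first polynomial guarantee for this task for general STRIPS effects and bounded preconditions.

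Our update rule descends from online algorithms for decision lists and nested differences (Helmbold, Sloan, & Warmuth, 1990; Blum, 1998). There the order of the list is unknown. Here each history supplies the order, and the truth of the conditions is unknown. Section 5 uses the closure algorithm for subspaces (Helmbold, Sloan, & Warmuth, 1992). Schmitt (1996) used linear algebra modulo 2 in a similar way to synthesize Boolean nets.

Several ingredients come from the theory of programs over monoids. Equation (1) describes the variety **DA**. Lemma 4.3 is a version of its known description by first and last occurrences (Schwentick, Thérien, & Vollmer, 2001; Gavaldà & Thérien, 2003). Low degree for $p$-groups and the commutator construction go back at least to Barrington, Straubing, and Thérien (1990). Tesson (2003) treats monoids that compute all Boolean functions. Cases (d) and (e) use the polynomials of Barrington, Beigel, and Rudich (1994), and the view through digits of Bhatnagar, Gopalan, and Lipton (2006).

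That literature classifies different problems. Gavaldà, Tesson, and Thérien (2006) learn an unknown word from known assignments, which is the transpose of our problem. Klíma, Tesson, and Thérien (2007) classify the solvability of equations over monoids, which corresponds to exact consistency. Cohen (1996) related a transposed automaton-learning problem to learning DNF. Lemma 6.2 follows Daniely and Vardi (2021). Our contribution consists of the learners for hidden action models, the symbolic compression of histories, and the two classifications.

## 9. Conclusions

Efficient learning of deterministic actions does not depend on frequent observations or known preconditions. It depends on how effects compose. STRIPS effects are tractable because they forget, and 1:1 effects are tractable when they can be described in a single characteristic. Under Assumption 2.5, these two mechanisms account for every split language that can be learned at cost $N^{O(m)}$.

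The results have limits. Our learners output predictors, not PDDL descriptions. The exponent in Theorem 4.5 can be large, and we report no experiments. Theorem 2.6 does not classify languages that are not split. Finally, for forgetful languages whose group is nilpotent but not of prime-power order, we prove an exponential lower bound on $\varepsilon_L(m)$, and do not decide whether it is finite. For the counter modulo 6, a conjecture of Boneh, Ishai, Passelègue, Sahai, and Wu (2018) would make it infinite.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.1: RECENCY-LEARN Is Correct

Fix a test $\tau$, and write $\theta_\tau(s)=\theta(s(f_1),\dots,s(f_m))$. Call an entry $(a_1,\dots,a_m;y)$ *sound* if each $a_j$ writes $f_j$ and $\theta$ takes the value $y$ on the written values. Soundness does not depend on time.

Every round has a sound entry, since one of the two entries $(\bot,\dots,\bot;y)$ is sound. In the first sound entry, each $a_j$ is the first writer of $f_j$ in $\rho$. That action wrote the current value of $f_j$, so the label of this entry is the correct outcome.

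Suppose that $Z_\tau$ contains no sound entry. Then Step 2 finds an entry, and that entry is either unsound or the first sound one. So a mistake adds only an unsound entry, and the supposition holds forever by induction. Each mistake adds a new entry, and there are $2(N+1)^m$ entries. Step 2 passes over only members of $Z_\tau$, which gives the time bound. □

### A.2 Proof of Proposition 3.2: Consistency Is Hard

We adapt a reduction of Pitt and Valiant (1988). Set splitting is NP-complete (Lovász, 1973). It asks for a red/blue coloring of elements under which every set of a given family contains both colors.

Take one action per element and a further action $c$. The run consists of the following episodes, separated by restarts, in which all element actions succeed:

- $c$ fails;
- for each element $i$: execute $i$, and then $c$ fails;
- for each set: execute its elements, and then $c$ succeeds.

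Given a splitting, use two initially false fluents. Red actions set the first, blue actions set the second, and $c$ requires both. This domain is consistent with the run.

Conversely, let $c$ have precondition $l_1\wedge l_2$ in a consistent domain, where possibly $l_1=l_2$. We may assume that $l_1$ is false in $s_0$. Color an element red if its action writes $l_1$ true. Every set then contains a red element.

After a single red action from $s_0$, the literal $l_2$ is false. In particular, no red action writes $l_2$ true. If a set were entirely red, $l_2$ would be false after its first action and would stay false, so $c$ would fail. Hence the coloring is a splitting. □

### A.3 Proofs of Lemmas 4.1 and 4.2: Operations on Polynomials

For pruning, delete each pair whose polynomial lies in the span of the earlier polynomials. Such a polynomial is never the first nonzero one. The remaining polynomials are linearly independent.

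For nesting, let $(\ell_i,y_i)_i$ be the outer list, and let $(\ell'_{i,u},y'_{i,u})_u$ be the list for $\psi_{y_i}$. Take the pairs $(\ell_i\ell'_{i,u},(y_i,y'_{i,u}))$ in lexicographic order. At any $h$, the first nonzero product has the first $i$ with $\ell_i(h)\ne0$, and for this $i$ the first $u$ with $\ell'_{i,u}(h)\ne0$. This proves Lemma 4.1.

For Lemma 4.2, let $\Delta$ be the ideal of the group algebra $\mathbb F_p[G]$ spanned by the elements $g-1$. For a finite $p$-group this ideal is nilpotent (Jennings, 1941). It has dimension $d-1$, and its powers decrease strictly until they vanish, so $\Delta^d=0$. Expand
$$\gamma_j=\prod_{u=1}^j\Bigl(1+\bigl(\overline{h(a_u)}-1\bigr)\Bigr).$$
Terms with at least $d$ factors from $\Delta$ vanish. Every other term depends on at most $d-1$ coordinates of $h$. The coefficient of $g$ on the left is $[\gamma_j=g]$, so this function lies in $V_{d-1}$.

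Both $\gamma_j$ and $c_{j,i}$ are fixed functions of the pair $(\gamma_{j-1},h(a_j))$. So their indicators are sums of products $[\gamma_{j-1}=g]\,[h(a_j)=\mu]$. These sums lie in $V_d$ and can be computed in its basis. □

### A.4 Proof of Lemma 4.3: Few Probes Suffice

Let $\kappa=|M|$. The procedure treats an interval $J$, at first the whole word, as follows.

1. If $J$ is empty, stop. Otherwise probe for each letter of $E$, to find the set $B$ of letters occurring in $J$. Set $R=J$.
2. Repeat $\kappa$ times: probe for the first occurrence in $R$ of each letter of $B$. If all are found, remove from $R$ the prefix that ends at the latest of them. Call this prefix a *left block*.
3. Repeat the symmetric step $\kappa$ times with last occurrences, removing *right blocks*.
4. Each block consists of one returned position, at its inner end, and an interval that lacks the letter at that position. Treat each of these intervals recursively.
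5. If fewer than $2\kappa$ blocks were removed, then $R$ lacks a letter of $B$. In this case treat $R$ recursively too.

Each call makes at most $(2\kappa+1)|E|$ probes and $2\kappa+1$ recursive calls. Each recursive call has fewer distinct letters. So the number of probes is bounded in terms of $L$.

We show by induction on $|B|$ that deleting unreturned positions preserves the product over $J$. By induction, it preserves the product of every block. If Step 5 recurses, it also preserves the product over $R$, and we are done.

Otherwise there are $\kappa$ left blocks with product $u$, and $\kappa$ right blocks with product $u'$. It suffices to show that $uzu'$ is the same for all words $z$ over $B$.

Consider the products of the first $0,1,\dots,\kappa$ left blocks. Two of them coincide, say in the value $u_1$. Let $v$ be the concatenation of the blocks between these two points. Then $u_1v=u_1$, and the letters of $v$ are exactly $B$. Hence $u=u_1eu_2$, where $e=v^\omega$ and $u_2$ is a word over $B$. Symmetrically, $u'=u_3e'u_4$, where $e'=(v')^\omega$, the letters of $v'$ are exactly $B$, and $u_3$ is a word over $B$.

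For any word $y$ over $B$, two applications of (1) give
$$eye'=ey(e'ee')=\bigl(e(ye')e\bigr)e'=ee'.$$
With $y=u_2zu_3$ this yields $uzu'=u_1ee'u_4$, which does not depend on $z$. □

### A.5 Proof of Lemma 4.4: Maintaining the List

We store the indicators of $\gamma_t$ and a sequence $w=(c_1,\dots,c_n)$ of functions $H\to E$. Each $c_j$ is stored through its indicators, which lie in $V_d$. The invariants are $n\le r\dim V_{rd}$ and
$$h(a_1)\cdots h(a_t)=c_1(h)\cdots c_n(h)\,\gamma_t(h)\quad\text{for all }h\in H. \tag{3}$$
For the empty history, $w$ is empty. When an action succeeds, we append its $\lambda$ functions $c_{t,i}$ and update $\gamma_t$ by Lemma 4.2. This preserves (3), and now $n\le r\dim V_{rd}+\lambda$.

The answer to a fixed probe of the word $w(h)$ has a list of degree $d$. It consists of the pairs $([c_j=b],j)$, taken over the interval in the direction of the probe, followed by $(1,\text{none})$.

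Nesting these lists along the procedure of Lemma 4.3 gives a list for the whole sequence of answers. It has degree $rd$ and length at most $(n+1)^r$. On answer sequences that no word produces, we stop the procedure after $r$ probes. Such sequences never label the first nonzero polynomial.

Prune this list to length at most $\dim V_{rd}$. Then delete from $w$ every position that appears in no surviving label. At most $r\dim V_{rd}$ positions remain. For each $h$, the true answer sequence of $w(h)$ is a surviving label, so Lemma 4.3 shows that (3) is preserved.

Finally, replace each label by the product that it determines, choosing arbitrarily for impossible labels. Nest with the list $([\gamma_t=g],g)_{g\in G}$, multiply the two parts of each label, and prune. By (3) this is the required list. Since $r$, $d$, and $\lambda$ depend only on $L$, all these steps take time $(N+1)^{O(1)}$. □

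### A.6 Proof of Theorem 4.5: LIST-LEARN Is Correct

Fix a test $\tau$ that depends on $f_1,\dots,f_m$. The initial state is fixed, so the outcome is a fixed function $\theta:M^m\to\{0,1\}$ of the $m$ products $h_{f_j}(a_1)\cdots h_{f_j}(a_t)$. Define a linear functional on $W$ by
$$\Phi(\ell_1\otimes\cdots\otimes\ell_m\otimes\mathbf e_{\boldsymbol\mu,y})=\ell_1(h_{f_1})\cdots\ell_m(h_{f_m})\,[\theta(\boldsymbol\mu)=y].$$
It does not depend on time. Call an entry *sound* if $\Phi$ is nonzero on its vector.

By the definition of a list, sound entries exist in every round. In the first sound entry, $i_j$ is the first index with $\ell_{i_j}(h_{f_j})\neq0$. Thus $\mu_{i_j}$ is the true product for $f_j$, and $y$ is the correct outcome.

Suppose that $Z_\tau\subseteq\ker\Phi$. Then Step 2 finds an entry that is either unsound or the first sound one. A mistake therefore adds a vector of $\ker\Phi$, so the inclusion persists. Each mistake raises $\dim Z_\tau$ by one, and $\dim W=2(|M|\dim V_\delta)^m$. A round takes the update of Lemma 4.4 and at most $2(\dim V_\delta)^m$ membership tests in a subspace of $W$. □

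### A.7 Proofs of Theorem 5.1 and Corollary 5.2: Long Conjunctions

For each orbit $\Omega$, restrict the language to $\Omega$, and let $G_\Omega$ be the induced group. Apply Lemma 4.2 to this language over its own prime field. Here $E=\{1\}$, so $\gamma_t$ is the product of the effects. We can thus maintain the vector
$$\varphi_\Omega=([\gamma_t=g])_{g\in G_\Omega}$$
in a space of dimension $(N+1)^{O(1)}$.

For each test $\tau$ keep subspaces $U_{\tau,\Omega}$, initially zero. Predict 1 exactly when $\varphi_\Omega\in U_{\tau,\Omega}$ for all $\Omega$. After a wrong prediction of 0, extend each $U_{\tau,\Omega}$ by $\varphi_\Omega$. Each such mistake raises some dimension.

Let $f$ be a fluent with $s_0(f)\in\Omega$. The indicator that $f$ violates $\tau$ equals
$$\sum_{g\in G_\Omega:\ s_0(f)g\notin Q_{\tau,f}}[\gamma_t=g](h_f),$$
where the effects in $h_f$ are restricted to $\Omega$. This is a fixed linear functional of $\varphi_\Omega$. It vanishes whenever $\tau$ has outcome 1, so it vanishes on $U_{\tau,\Omega}$. Hence every prediction of 1 is correct, which proves the theorem.

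For the corollary, let $\varphi\in\mathbb F_2^{N+1}$ consist of a 1 and the parities of the numbers of occurrences of the actions in the history. The value of an alternating fluent is its initial value plus the parities of its writers. So the violation of a literal on such a fluent is a linear functional of $\varphi$.

Keep a subspace $U_\tau$, initially zero. If $\varphi\notin U_\tau$, predict 0, and extend $U_\tau$ by $\varphi$ on a mistake. This causes at most $N+1$ mistakes. If $\varphi\in U_\tau$, all literals of $\tau$ on alternating fluents hold, so the outcome is the conjunction of the at most $m$ other literals. Run Steps 1–3 of RECENCY-LEARN in these rounds only, and Step 4 in all rounds. Appendix A.1 applies to that shorter conjunction. □

### A.8 Proof of Lemma 6.2: From a Learner to a Distinguisher

Suppose an efficient learner makes $O(\mathrm{size}^c)$ expected mistakes, with $cD<\sigma$. Given $n^\sigma$ labeled tuples $(I,y)$, present one episode for each: restart, execute $w_I$ successfully, and attempt **check** with outcome $y$. If the learner exceeds its polynomial time bound or gives no valid prediction, use the prediction 0 from then on. Accept if at most $n^\sigma/4$ predictions for **check** are wrong.

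If the labels are $X_\sigma(x_I)$, this is a run of the domain for $x$. The expected number of mistakes is $O(n^{cD})=o(n^\sigma)$. By Markov's inequality we accept with probability $1-o(1)$.

If the labels are fair bits, each is independent of everything that precedes its disclosure. The number of mistakes is then binomial with mean $n^\sigma/2$, and we accept with probability $o(1)$. This contradicts Assumption 2.5. □

### A.9 Proof of Theorem 6.3: The Encodings

Write $X=X_\sigma$ and $I=(i_1,\dots,i_k)$. In every construction the number of fluents is independent of $n$, each action affects at most one fluent, and **check** has no effects.

For cases (a)–(c), take one action for each fluent $f$, index $i\le n$, bit $y$, and $\mu\in M$. Its effect on $f$ is $\mu^{[x_i=y]}$. There are $O(n)$ such actions. Executing the two actions for $y=0$ and $y=1$ applies $\mu$ unconditionally. So we can apply to any fluent any word of constants and factors $\mu^{[x_i=y]}$, without knowing $x$.

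**Case (a).** Choose $\mu$ and $q$ with $q\mu\ne q$. Start $k$ fluents at $q$, and apply $\mu^{[x_{i_j}=1]}$ to the $j$th. Their values determine $x_I$, so a test of width $k$ computes $X(x_I)$.

**Case (b).** We first find an idempotent $e$, an element $g\ne e$ with $eg=ge=g$, and for each $\alpha\in\{0,1\}^k$ a word whose product is $g$ if $x_I=\alpha$ and $e$ otherwise.

Suppose (1) fails for $v$ and $z$, and put $e=v^\omega$. For some large $j$, the word $v^j$ has product $e$ and contains $z$ as a subsequence. Delete letters of $v^j$ one at a time until $z$ remains. Since $ev^je=e$ and $eze\ne e$, some deletion passes from $z_1bz_2$ to $z_1z_2$, with $b\in E$, where
$$ez_1bz_2e=e,\qquad g:=ez_1z_2e\ne e.$$
Because $b$ is idempotent, the required word is
$$ez_1\Bigl(\prod_{j=1}^k b^{[x_{i_j}\ne\alpha_j]}\Bigr)z_2e.$$

Suppose instead that $G$ is not nilpotent, and put $e=1$. The $k$th term of the lower central series is nontrivial and is generated by iterated commutators of length $k$. So some such commutator $g=[\ldots[[g_1,g_2],g_3],\ldots,g_k]$ differs from 1. Write it as a word in the $g_j^{\pm1}$, and replace each $g_j$ by $g_j^{[x_{i_j}=\alpha_j]}$. An iterated commutator is trivial when any argument is trivial, so this is the required word.

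In both situations, concatenate the words for all $\alpha\in X^{-1}(1)$. At most one of them has product $g$, and the others have product $e$. The total is $g$ if $X(x_I)=1$, and $e$ otherwise. Use a single fluent that starts at a value $q$ with $qg\ne qe$, and let **check** require the value $qg$.

**Case (c).** Let $\mu$ be a primitive that is not a permutation. Then $b=\mu^\omega\ne1$, so $qb\ne q$ for some $q$. For each $\alpha\in X^{-1}(0)$, start a fluent at $q$ and apply $\prod_jb^{[x_{i_j}\ne\alpha_j]}$ to it. This fluent ends at $qb$ exactly when $x_I\ne\alpha$. Let **check** require that all fluents equal $qb$.

The remaining cases use two observations.

*Periodic functions have low degree.* Let $\pi$ be a power of a prime $p$. Every $\mathbb F_p$-valued function of the residue modulo $\pi$ of a sum of bits is a polynomial of degree less than $\pi$ in those bits.

Indeed, $(1+Y)^{u+\pi}=(1+Y)^u(1+Y^\pi)$ over $\mathbb F_p$. So for $j<\pi$, the function $u\mapsto\binom uj\bmod p$ has period $\pi$. The matrix $\bigl(\binom uj\bigr)_{0\le u,j<\pi}$ is unitriangular, so these functions span all functions of period $\pi$. When $u$ is a sum of bits, $\binom uj$ is their $j$th elementary symmetric polynomial.

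*Cycles evaluate polynomials.* Suppose $q$ lies on a cycle of length $l$ of some permutation $g\in M$. Start a fluent at $q$. For each $T\subseteq\{1,\dots,n\}$ with $|T|\le D$, give it an action with effect $g^{\prod_{i\in T}x_i}$. There are $O(n^D)$ such actions.

Let $R$ be a multilinear integer polynomial of degree at most $D$. Execute the action for each monomial of $R(x_I)$ as many times as its coefficient modulo $l$. The fluent ends at $qg^{R(x_I)}$, so it holds $R(x_I)\bmod l$.

For distinct primes $p_1,p_2$ dividing the order of the relevant group, let $\pi_i$ be the least power of $p_i$ above $\sqrt k$. Put $D=\max(p_1,p_2)\sqrt k$. Then $\pi_i\le D$ and $\pi_1\pi_2>k$. An integer between $0$ and $k$ is therefore determined by its residues modulo $\pi_1$ and $\pi_2$.

**Case (d).** By Cauchy's theorem, $G$ has elements of orders $p_1$ and $p_2$, and these have cycles of those lengths. The value $X(x_I)$ is determined by two sums of bits, one for the XOR part and one for the majority part. Each sum is determined by the base-$p_i$ digits of its residues modulo $\pi_i$, for $i=1,2$.

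Each digit is a polynomial of degree at most $D$ over $\mathbb F_{p_i}$, so one fluent can hold it. The number of digits is
$$2(\log_{p_1}\pi_1+\log_{p_2}\pi_2)\le4+2\log_2k.$$
A test on these fluents computes $X(x_I)$.

**Case (e).** Let $G_\Omega$ be an induced group whose order is divisible by $p_1$ and $p_2$. It is nilpotent, so its center has an element of order $p_1p_2$. A nonidentity central element of a transitive permutation group has no fixed point. So all cycles of this element have length $p_1p_2$. Let $g\in M$ induce it, and take $q\in\Omega$.

Fix $\alpha\in X^{-1}(0)$. The Hamming distance from $z$ to $\alpha$ is a sum of bits $z_j$ or $1-z_j$. For $i=1,2$, take a polynomial over $\mathbb F_{p_i}$ of degree less than $\pi_i$ that vanishes exactly when $\pi_i$ divides this distance. Combine their coefficients by the Chinese remainder theorem. The result is an integer polynomial $R_\alpha$ of degree at most $D$ with
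$$R_\alpha(z)\equiv0\pmod{p_1p_2}\iff z=\alpha.$$
For each such $\alpha$, move a separate fluent from $q$ to $qg^{R_\alpha(x_I)}$. Let **check** require that every fluent differs from $q$. This conjunction holds exactly when $X(x_I)=1$. □

### A.10 Proof of Proposition 7.1: Noisy Sensors

Treat actions as before. Discard an entry of a sensor only when, after $n$ uses, it has disagreed with more than $\eta n+\sqrt{n\Lambda/2}$ readings.

Given the past, a use disagrees with the reading with probability $\eta$ if its prediction is correct, and $1-\eta$ otherwise. Let $e_n$ be the number of wrong predictions among the first $n$ uses of an entry. Apply the Azuma–Hoeffding inequality, with a union bound over the at most $B$ entries and all $n\le T$. With probability at least $1-\beta$, every disagreement count is within $\sqrt{n\Lambda/2}$ of $\eta n+(1-2\eta)e_n$. Assume this event.

As long as no sound entry has been discarded, a sound entry is correct whenever it is used. So no sound entry is ever discarded, and the algorithm always finds an entry.

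An entry used $n$ times survived its first $n-1$ uses. Hence $(1-2\eta)e_{n-1}\le\sqrt{2n\Lambda}$, and $e_n\le1+\sqrt{2n\Lambda}/(1-2\eta)$. An entry of an action errs at most once. The numbers of uses sum to at most $T$, so their square roots sum to at most $\sqrt{BT}$. Summing over entries gives the bound. □
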